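# Fischer–Burmeister Multiplier Dynamics on Convex Programs: Global Convergence Without Gain Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Hu proved that proportional–integral feedback of the Fischer–Burmeister residual converges globally when the objective is strongly convex, the constraints are affine, the multiplier is unique, and the proportional gains are large enough. We construct a storage function for the multiplier channel that makes these assumptions unnecessary. For every smooth convex program with a Karush–Kuhn–Tucker (KKT) pair and all admissible gains, the optimality residuals tend to zero, and a bounded KKT set is globally asymptotically stable. This includes pure integral feedback on linear programs. For strongly convex objectives, convergence is exponential without constraint qualifications. We also give exact, gain-independent criteria for global exponential stability, covering nonlinear constraints and nonunique multipliers.

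## I. Introduction

A continuous-time primal–dual method is a feedback loop. The gradient flow of the Lagrangian is the plant, and the multipliers are its inputs [1], [2]. A basic question is whether this loop converges for all gains, or only after tuning to the problem data.

Consider $\min_{x\in\mathbb R^n}f(x)$ subject to $g(x)\le0$, with $m$ constraints, Jacobian $J(x)$, and Lagrangian $L(x,\mu):=f(x)+\mu^\top g(x)$. Liu and Hu [3] use the Fischer–Burmeister (FB) residual [4]
$$\Phi_j(x,\mu):=\sqrt{\mu_j^2+g_j(x)^2}-\mu_j+g_j(x)\tag{1}$$
as the error signal of a proportional–integral (PI) controller. Their FB-PI dynamics are
$$\dot x=-\nabla_xL(x,\mu),\qquad \dot\mu=K_p\frac{\mathrm d}{\mathrm dt}\Phi(x,\mu)+K_i\Phi(x,\mu),\tag{2}$$
with diagonal gains $K_p\succeq0$ and $K_i\succ0$.

Their global theorem [3, Thm. 4] assumes an $\ell$-strongly convex $f$ with a globally Lipschitz gradient, constraints $g(x)=Cx-d$, a unique KKT pair, and
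$$\ell I-C^\top\operatorname{diag}\Big(\frac1{4k_{p,j}+2}\Big)C\succ0.\tag{3}$$
It gives global asymptotic stability, and shows that the equilibrium is globally exponentially stable (GES) if and only if (iff) $\ker C^\top\cap\mathbb R^m_+=\{0\}$. The gains required by (3) grow without bound as $\ell\downarrow0$, and nonlinear constraints are left open in [3]. We prove three results.

1) Every FB-PI channel is passive from the constraint velocity to the multiplier velocity, whatever its gains.

2) For convex $f$, nonlinear convex $g$, and all gains, the optimality residuals tend to zero whenever a KKT pair exists. A bounded KKT set is globally asymptotically stable.

3) For strongly convex $f$ and all gains, every trajectory converges exponentially to a KKT pair. A bounded KKT set is GES iff tightening all constraints by $\sigma$ raises the optimal value by $O(\sigma^2)$ as $\sigma\to\infty$. For affine constraints we characterize GES without any assumption on the multiplier set. In particular, [3, Thm. 4] holds with (3) deleted.

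For affine constraints and a strongly convex objective with a Lipschitz gradient, all initial states are allowed, as in [3]. Otherwise the integral state starts in the nonnegative orthant.

### A. Related Work

1\. *Multiplier Feedback and Augmented Lagrangians.* For smooth strongly convex objectives, augmented primal–dual dynamics are GES under full-row-rank affine constraints [5]. They are semi-globally exponentially stable under convex constraints with independent active gradients [6]. Antiwindup PI feedback converges on convex programs for all positive gains [7, Thm. 3.2]. These systems are saddle flows, so a weighted distance to each KKT pair is nonincreasing. FB-PI lacks this property, and Section V exhibits an unbounded trajectory.

2\. *Velocity-Based Lyapunov Functions.* Krasovskii-type functions were applied to primal–dual dynamics in [1], [8]. A related cancellation appears in [9] for a different multiplier law, under strong convexity and Slater's condition. Passivity between time derivatives is the $\delta$-passivity of Fox and Shamma [10]. The idea of obtaining a storage function by integrating an update rate comes from evolutionary games [11], and [12] studies primal–dual dynamics of that type. Our contribution is a storage function that accommodates the implicit proportional term in (2).

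3\. *Tools for Rates.* Adding a squared gradient to a saddle potential goes back to Brayton and Moser [13]. We handle nonunique multipliers through Hoffman's bound [14], as is usual for degenerate KKT systems [15]. Our short-time estimate is modeled on the regularizing effect of convex gradient flows [16].

## II. Explicit Realization and Channel Storage

### A. Integral Coordinates

For one channel with proportional gain $k$, put $c:=1+2k$ and
$$R:=\sqrt{(\nu+ky)^2+cy^2},\quad P(y,\nu):=\frac{R-\nu+(1+k)y}{c},\quad M(y,\nu):=\nu+kP(y,\nu).\tag{4}$$
Write $y:=g(x)$, $\psi:=P(y,\nu)$, and $\mu:=M(y,\nu)$, componentwise. We use the following facts from [3, Sec. II]. The identity $\psi=\Phi(x,\mu)$ holds, and (2) is realized in the state $w:=(x,\nu)$ by the locally Lipschitz system
$$\dot x=-\nabla_xL(x,\mu),\qquad\dot\nu=K_i\psi.\tag{5}$$
Its equilibria form the set $\mathcal K$ of KKT pairs. The set $\mathcal X:=\mathbb R^n\times\mathbb R^m_+$ is forward invariant, and $\mu\ge0$ on it.

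**Standing assumptions.** The functions $f,g_1,\dots,g_m$ are convex and $C^2$, and $\mathcal K\neq\emptyset$. The diagonal gains $K_p\succeq0$ and $K_i\succ0$ are fixed and arbitrary. The state space is $\mathcal X$ unless stated otherwise.

Fix $w^\star=(x^\star,\mu^\star)\in\mathcal K$, and set $f^\star:=f(x^\star)$, $y^\star:=g(x^\star)$, and $\delta(w):=\operatorname{dist}(w,\mathcal K)$. We write $a\lesssim b$ if $a\le Kb$ for a positive constant $K$, and $a\asymp b$ if also $b\lesssim a$. Constants depend on the problem and the gains. Where an argument concerns one trajectory or a bounded set, they may depend on it too.

### B. A Storage Function for All Gains

With subscripts $y$ and $\nu$ denoting partial derivatives, define for $\nu\ge0$
$$s(y,\nu):=\begin{cases}\displaystyle\int_0^yP(\tau,\nu)\,\mathrm d\tau,&y\ge0,\\[3mm]\displaystyle\int_0^yM_\nu(\tau,\nu)P(\tau,\nu)\,\mathrm d\tau,&y<0.\end{cases}\tag{6}$$

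**Proposition 1 (Channel storage).** *Let $k\ge0$ and $\kappa>0$. The function $s$ is $C^1$ on $\mathbb R\times\mathbb R_+$, and $s\asymp y\psi\ge\psi^2/2$. For every $C^1$ input $y(t)$ and every solution $\nu(t)\ge0$ of $\dot\nu=\kappa\psi$, almost everywhere,*
$$\dot y\dot\mu-\kappa\dot s\gtrsim kP_y\dot y^2+\frac{y^3\psi}{\nu^2+y^2}.\tag{7}$$
*Both terms on the right are nonnegative. They are read as zero at $(y,\nu)=(0,0)$.*

For $y<0$, the weight $M_\nu$ cancels the term linear in $\dot y$, and convexity of $M$ gives the remainder the correct sign. For $y>0$, convexity works in the wrong direction, so we drop the weight. This leaves a cross term, which is at most $\sqrt3/2$ times the available dissipation for every $k$. The proof is in Appendix A.

## III. Nonlinear Dissipation and Convergence

### A. Dissipation of the Residual Energy

Let $s_j$ be the storage function of channel $j$, and put $Q:=y^\top\psi$. Define the residual energy
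$$E:=\frac12\|\nabla_xL(x,\mu)\|^2+\sum_jk_{i,j}s_j(y_j,\nu_j)\asymp\|\dot x\|^2+Q.\tag{8}$$
Thus $\|\dot w\|^2\lesssim E$, and $E$ vanishes exactly on $\mathcal K$. We also use
$$\begin{aligned}V&:=\tfrac12\|x-x^\star\|^2+\tfrac12(\nu-\mu^\star)^\top K_i^{-1}(\nu-\mu^\star),\\ G&:=L(x^\star,\mu)-L(x,\mu)-\nabla_xL(x,\mu)^\top(x^\star-x)\ge0,\\ \mathcal L&:=f(x)+\sum_j\int_0^{y_j}M_j(\tau,\nu_j)\,\mathrm d\tau.\end{aligned}$$
Here $V$ is the energy of [3], and $\mathcal L$ plays the role of an augmented Lagrangian.

**Proposition 2 (Dissipation).** *Every solution exists for all $t\ge0$. There is $c_0>0$ such that, almost everywhere,*
$$D:=-\dot E\ge\dot x^\top\nabla^2_{xx}L\,\dot x+c_0\sum_j\Big(k_{p,j}(P_j)_y\,\dot y_j^2+\frac{y_j^3\psi_j}{\nu_j^2+y_j^2}\Big)\ge0,\tag{9}$$
$$\dot V\le-G+Q-\psi^\top\big(K_p+\tfrac12I\big)\psi,\tag{10}$$
$$\dot{\mathcal L}+\|\dot x\|^2\asymp Q,\qquad|\mathcal L-f^\star|\lesssim\sqrt{VE}+E.\tag{11}$$

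Condition (3) uses strong convexity to make $V$ decrease. Estimate (9) needs neither. The proof is in Appendix B.1.

### B. Global Convergence

**Theorem 3 (Global convergence for all gains).** *Under the standing assumptions, the following statements hold.*

*1) Along every trajectory, $E(t)\downarrow0$. Hence $\nabla_xL\to0$, $\Phi\to0$, and every cluster point is a KKT pair. On a bounded trajectory, $E(t)=O(1/t)$.*

*2) If $\mathcal K$ is bounded, it is globally asymptotically stable.*

*3) Let $K_p\succ0$. Then every KKT pair is Lyapunov stable, and every bounded trajectory converges to a single KKT pair, with $E(t)=o(1/t)$. All trajectories are bounded in each of the following cases: $\mathcal K$ is bounded; $K_p\succ\frac12I$; or $g$ is affine and $\nabla f$ is globally Lipschitz.*

Part 2) applies whenever the KKT pair is unique. It also applies under Slater's condition if the set of minimizers is bounded. Part 3) covers every solvable linear or convex quadratic program.

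The sublevel sets of $E$ can be unbounded, so LaSalle's principle does not apply directly. Instead, (10) limits the growth of the state to $O(\sqrt t)$. At that growth, the last term of (9) still forces the time averages of $Q$ to zero, and (11) does the same for $\|\dot x\|^2$. The details are in Appendices B.2 and B.3.

## IV. Exponential Convergence and Constraint Geometry

We call $\mathcal K$ GES if there are $A,\gamma>0$ such that every trajectory satisfies
$$\delta(w(t))\le Ae^{-\gamma t}\delta(w(0)),\qquad t\ge0.\tag{12}$$
For $\sigma\ge0$, let $p(\sigma):=\inf\{f(x):g(x)\le-\sigma\mathbf 1\}$, with $\inf\emptyset=+\infty$.

**Theorem 4 (Exponential convergence for all gains).** *Suppose in addition that $f$ is $\ell$-strongly convex.*

*1) Every trajectory converges to some $w_\infty\in\mathcal K$. For every bounded set of initial states, there are $A,\gamma>0$ such that $\|w(t)-w_\infty\|\le Ae^{-\gamma t}\delta(w(0))$.*

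*2) If $\mathcal K$ is bounded, it is GES iff*
$$p(\sigma)=O(\sigma^2)\quad\text{as }\sigma\to\infty.\tag{13}$$
*When $\nabla f$ is globally Lipschitz, (13) holds iff some $h$ satisfies $g(x^\star+th)\le-t\mathbf 1$ for all $t\ge0$.*

*3) Let $g(x)=Cx-d$ and let $\nabla f$ be globally Lipschitz. Then part 1) holds on all of $\mathbb R^{n+m}$. The set $\mathcal K$, bounded or not, is GES on $\mathbb R^{n+m}$ iff*
$$d^\top a=0\quad\text{for every }a\in\ker C^\top\cap\mathbb R^m_+.\tag{14}$$
*If (14) fails, $\mathcal K$ is not GES even on $\mathcal X$.*

Neither criterion involves the gains. Part 1) and criterion (13) require no global Lipschitz bound on the data.

If $a\ge0$, $C^\top a=0$, and $d^\top a=0$, then $\mu^\star+a$ is also a multiplier. For a unique KKT pair, (14) therefore reduces to $\ker C^\top\cap\mathbb R^m_+=\{0\}$. Thus part 3) contains [3, Thm. 4], without (3).

The proof uses $W:=2E/\ell+f^\star-\mathcal L$, which decreases at a rate at least proportional to $E$. Quadratic growth of the dual function makes $W$ and $E$ comparable. This growth always holds on bounded sets, and (13) or (14) makes it global. Conversely, averaging an exponentially convergent trajectory over time produces the points required by (13). The full proof is in Appendix C.

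## V. Examples

### A. Integral Feedback on a Linear Program

Consider $\min_{x\le0}(-x)$ with $k_p=0$ and $k_i=1$. Near the KKT pair $(0,1)$, projected primal–dual dynamics read $\dot x=1-\mu$, $\dot\mu=x$, and have periodic orbits. The FB system has the same linearization, yet it is globally asymptotically stable by Theorem 3.

For this problem, (A.7) below gives $-\dot E=\psi\int_0^x|P_\nu|\,\mathrm d\tau$. Since $|P_\nu(\tau,\nu)|\le\tau^2/(2\nu^2)$, we have $-\dot E\lesssim x^4\lesssim E^2$ near $(0,1)$. Hence $E(t)\asymp1/t$ as $t\to\infty$ on every nonconstant trajectory. The rate in part 1) of Theorem 3 is therefore sharp.

### B. Unbounded Multipliers

Consider $f=0$ with constraints $x\le0$ and $-x\le0$, and gains $K_p=0$, $K_i=I$. Put $u:=\mu_1+\mu_2$, $z:=\mu_1-\mu_2$, and $r_j:=\sqrt{\mu_j^2+x^2}$. Then
$$\dot x=-z,\qquad\dot u=r_1+r_2-u\ge0,\qquad\dot z=2x-\frac{z\dot u}{r_1+r_2}.$$
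Let $N:=2x^2+z^2$ and suppose $u(0)N(0)>0$. Then $\dot N\ge-2N\dot u/u$, so $u^2N$ is nondecreasing. Theorem 3 gives $N\to0$, and therefore $u\to\infty$. The hypothesis $K_p\succ0$ in part 3) of Theorem 3 cannot be dropped.

### C. The Exponential Criteria

The following conclusions of Theorem 4 hold for all gains.

| Objective | Constraints | GES | Reason |
|---|---|---|---|
| $x_1^2+x_2^2$ | $e^{x_1}-x_2\le0$ | yes | $h=(0,1)$ |
| $x^2$ | $e^x-1\le0$ | no | $p(\sigma)=\infty$ for $\sigma\ge1$ |
| $x^2+x^4$ | $x\le0$ | no | $p(\sigma)=\sigma^2+\sigma^4$ |
| $x^2$ | $x\le0,\ -x\le0$ | yes | (14) holds, as $d=0$ |

## VI. Conclusion

The FB-PI channel is $\delta$-passive for every admissible gain. This yields global convergence results for convex programs with nonlinear constraints. Under strong convexity, it yields exponential convergence, with exact criteria for a uniform rate that depend only on the problem.

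Two questions remain for merely convex objectives. One is boundedness for $K_p\succ0$ outside the cases listed in Theorem 3. The other is convergence of bounded trajectories to a single point when some proportional gains vanish. Nonconvex problems and the smoothed residual are not treated here.

## Appendix A. Channel Storage

### A.1. Scalar Identities

By (4), $P$ and $M$ are convex, globally Lipschitz, positively homogeneous of degree one, and smooth away from the origin. There, $-P_\nu=(R-\nu-ky)/(cR)$. Since $|\nu+ky|\le R$ and $R^2-(\nu+ky)^2=cy^2$,
$$\frac{y^2}{2R^2}\le-P_\nu\le\frac2c,\qquad\frac1c\le M_\nu\le1.\tag{A.1}$$

Let $\nu\ge0$. Then $\mu\ge0$, so (1) gives $0\le\psi-y\le|y|$. Thus
$$y\le\psi\le2y\ \ (y\ge0),\qquad y\le\psi\le0\ \ (y\le0),\qquad\tfrac12\psi^2\le y\psi\le2y^2.\tag{A.2}$$
The convex function $P(\cdot,\nu)$ is bounded above on $y\le0$, so it is nondecreasing. Squaring (1), as in [3], gives
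$$\mu(\psi-y)=y\psi-\tfrac12\psi^2.\tag{A.3}$$

For every real $\nu$,
$$\zeta:=\nu+(1+k)\psi=\mu+\psi=\sqrt{\mu^2+y^2}+y\ge0.\tag{A.4}$$
Equality forces $\mu=\psi=\nu=0$ and $y\le0$. If $y>0$ or $\nu>0$, then (A.3) therefore becomes
$$y=\psi-\frac{\psi^2}{2(\nu+(1+k)\psi)}=:Y(\psi,\nu).$$
Differentiation gives $Y_\psi P_y=1$ and $Y_\psi P_\nu+Y_\nu=0$. At such points with $\nu\ge0$, we obtain
$$P_y>0,\qquad-P_\nu=\frac{\psi^2}{2\zeta^2}P_y.\tag{A.5}$$
Also $P_y(0,1)=1$. By homogeneity,
$$P_y\gtrsim1\ \text{ if }|y|<\nu,\qquad\nu+\mu\lesssim|\psi|\ \text{ if }|y|\ge\nu.\tag{A.6}$$
The first bound uses continuity of $P_y(\cdot,1)$ on $[-1,1]$. The second uses $|\psi|\ge\nu\min|P(\pm1,1)|$ and $\mu=\nu+k\psi$.

### A.2. Proof of Proposition 1

The integrands in (6) are smooth away from the origin and homogeneous of degree one, so their $\nu$-derivatives are bounded. They extend continuously to the origin and vanish at $\tau=0$. Dominated convergence shows that $s$ is $C^1$ and may be differentiated under the integral.

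For $y\ge0$, (A.2) gives $y^2/2\le s\le y^2$. For $y<0$, convexity and monotonicity give $(\tau/y)|\psi|\le|P(\tau,\nu)|\le|\psi|$ on $[y,0]$, so $y\psi/(2c)\le s\le y\psi$. Hence $s\asymp y\psi$.

Put $\Delta:=-s_\nu\psi$. For $\tau<0$, we have $M_{\nu\nu}\ge0\ge P$, and so
$$\partial_\nu(M_\nu P)=M_{\nu\nu}P+M_\nu P_\nu\le P_\nu/c.$$
For either sign of $y$, (A.1) now yields
$$\Delta\ge\frac{|\psi|}{c}\Big|\int_0^yP_\nu\,\mathrm d\tau\Big|\gtrsim|\psi|\int_0^{|y|}\frac{\tau^2\,\mathrm d\tau}{\nu^2+y^2}=\frac{y^3\psi}{3(\nu^2+y^2)}.$$

Away from the origin, $\dot\mu=kP_y\dot y+\kappa M_\nu\psi$. Since $M_\nu-1=kP_\nu$,
$$\dot y\dot\mu-\kappa\dot s=kP_y\dot y^2+\kappa^2\Delta+\begin{cases}\kappa kP_\nu\psi\,\dot y,&y>0,\\0,&y\le0.\end{cases}\tag{A.7}$$
For $y>0$, (A.5) and the substitution $z=P(\tau,\nu)$ give
$$\Delta=\psi\int_0^\psi\frac{z^2\,\mathrm dz}{2(\nu+(1+k)z)^2}\ge\frac{\psi^4}{6\zeta^2}.$$
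Because $k|P_\nu|\le1$,
$$(kP_\nu\psi)^2\le k|P_\nu|\psi^2=kP_y\frac{\psi^4}{2\zeta^2}\le3kP_y\Delta.$$
The cross term in (A.7) is thus at most $\frac{\sqrt3}2(kP_y\dot y^2+\kappa^2\Delta)$ in absolute value. This proves (7) away from the origin. At almost every time at which $(y,\nu)=(0,0)$, we have $\dot y=\dot\nu=0$, and both sides vanish. ∎

## Appendix B. Dissipation and Global Convergence

### B.1. Proof of Proposition 2

Along a solution, $\mu$ and $\dot x$ are locally Lipschitz in time, and
$$\frac{\mathrm d}{\mathrm dt}\tfrac12\|\dot x\|^2=-\dot x^\top\nabla_{xx}^2L\,\dot x-\dot y^\top\dot\mu.$$
Summing (7) over the channels gives (9). Then $\|\dot w\|^2\lesssim E(0)$, which excludes finite escape.

For $\mu'\ge0$, the inequality $\psi\ge y$ and (A.3) give
$$(\mu'-\mu)^\top y\le(\mu'-\mu)^\top\psi+Q-\tfrac12\|\psi\|^2.\tag{B.1}$$
With convexity of $L(\cdot,\mu)$, this shows that every $(x',\mu')\in\mathcal X$ satisfies
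$$L(x,\mu')-L(x',\mu)\le\|\dot x\|\|x-x'\|+\|\psi\|\|\mu-\mu'\|+Q.\tag{B.2}$$
The saddle inequalities $L(x^\star,\mu)\le f^\star\le L(x,\mu^\star)$ give
$$\dot V\le-G+(\mu^\star-\mu)^\top y+(\mu-\mu^\star-K_p\psi)^\top\psi.$$
Now (B.1) yields (10).

The function $\mathcal L$ is $C^1$ by the dominated convergence argument used for $s$, and
$$\dot{\mathcal L}=-\|\dot x\|^2+\sum_jk_{i,j}\psi_j\int_0^{y_j}(M_j)_\nu\,\mathrm d\tau.$$
By (A.1), the sum is comparable to $Q$. Since $M(\cdot,\nu)$ is nondecreasing and $M(0,\nu)=\nu$,
$$L(x,\mu)-y^\top K_p\psi=L(x,\nu)\le\mathcal L\le L(x,\mu).\tag{B.3}$$
Apply (B.2) at $(x^\star,\mu)$ and at $(x,\mu^\star)$. The saddle inequalities, (B.3), and $\|\mu-\nu\|\lesssim\sqrt E$ then give the second estimate in (11). ∎

### B.2. Proof of Theorem 3, Parts 1) and 2)

*Vanishing energy.* By (9), the bound $y_j\psi_j\le2y_j^2$, and the Cauchy–Schwarz inequality,
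$$D\gtrsim\sum_j\frac{(y_j\psi_j)^2}{\nu_j^2+y_j\psi_j}\ge\frac{Q^2}{\|\nu\|^2+Q},\tag{B.4}$$
with $0/0:=0$. Since $\dot V\le Q\lesssim E(0)$, we have $V\lesssim1+t$. Integrating (B.4) gives $\int_0^\infty Q^2/(1+t)\,\mathrm dt<\infty$. The mean of $Q^2$ over $[T,2T]$ therefore tends to zero, and so does the mean of $Q$.

By (11), $|\mathcal L-f^\star|=O(\sqrt T)$ on that interval, so the mean of $\|\dot x\|^2$ also tends to zero. The same then holds for $E$. As $E$ is nonincreasing, $E\downarrow0$.

*Rate.* On a bounded trajectory, (B.4) gives $D\gtrsim Q^2$. Suppose $E$ falls from $\eta$ to $\eta/2$ on an interval of length $T$. By (11),
$$T\eta\lesssim\int E\,\mathrm dt\lesssim1+\int Q\,\mathrm dt\le1+\Big(T\int Q^2\,\mathrm dt\Big)^{1/2}\lesssim1+\sqrt{T\eta}.$$
Thus $T\lesssim1/\eta$. Summing over the levels $\eta=2^{-i}E(0)$ gives $E=O(1/t)$.

*Bounded KKT set.* We claim that every sequence $w_i\in\mathcal X$ with $E(w_i)\to0$ is bounded. Otherwise, since $\mu_i-\nu_i\to0$, we may assume that $z_i:=(x_i,\mu_i)$ satisfies $\|z_i\|\to\infty$. Fix $\rho>0$, and put
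$$\theta_i:=\rho/\|z_i-w^\star\|,\qquad\hat z_i:=w^\star+\theta_i(z_i-w^\star).$$
For $z'=(x',\mu')\in\mathcal X$, the function $\Gamma(x,\mu):=L(x,\mu')-L(x',\mu)$ is convex, and $\Gamma(w^\star)\le0$. For large $i$, (B.2) gives
$$\Gamma(\hat z_i)\le\theta_i\Gamma(z_i)\lesssim\theta_i\big(\sqrt{E(w_i)}\,\|z_i-z'\|+E(w_i)\big)\to0.$$
A cluster point of $\hat z_i$ thus satisfies $\Gamma\le0$ for every $z'$. It is a saddle point of $L$, hence a KKT pair, at distance $\rho$ from $w^\star$. For large $\rho$ this contradicts boundedness of $\mathcal K$, which proves the claim.

By continuity, $E(w_i)\to0$ now implies $\delta(w_i)\to0$. With part 1), this gives global attraction. It also shows that the invariant neighborhoods $\{E<\eta\}$ of the compact set $\mathcal K$ shrink to $\mathcal K$ as $\eta\downarrow0$, which gives stability. ∎

### B.3. Proof of Theorem 3, Part 3)

*A sufficient inequality.* Put $v:=\mu-\mu^\star$, and choose $c_1>0$ with $\dot{\mathcal L}+\|\dot x\|^2\ge c_1Q$. Suppose that, almost everywhere on some time interval and for some constant $K$,
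$$|v^\top\dot y|\le\tfrac12\|\dot x\|^2+\tfrac{c_1}8G+KD.\tag{B.5}$$
Define
$$U:=V+\frac2{c_1}\Big[f^\star-\mathcal L+4\big(L(x,\mu^\star)-f^\star\big)\Big]+\beta E.$$
We have $L(x,\mu^\star)\ge f^\star$ and $\frac{\mathrm d}{\mathrm dt}L(x,\mu^\star)=-\|\dot x\|^2-v^\top\dot y$. For large $\beta$, (10) and (11) therefore give
$$U\ge V/2,\qquad\dot U\le-Q-\frac2{c_1}\|\dot x\|^2\tag{B.6}$$
on that interval.

*Verification near $w^\star$.* We use an elementary descent estimate. Suppose $\nabla^2\chi\preceq\Lambda I$, with $\Lambda\ge1$, on the ball of radius $\|\nabla\chi(x^\star)\|$ about $x^\star$. A gradient step with step size $1/\Lambda$ gives
$$\chi(x^\star)-\inf\chi\ge\|\nabla\chi(x^\star)\|^2/(2\Lambda).\tag{B.7}$$

Let $\|w-w^\star\|\le\rho$, with $\rho$ small. The constants below do not depend on $\rho$. For each $\varphi\in\{f,g_1,\dots,g_m\}$, apply (B.7) to $\chi(\xi):=\varphi(\xi)-\nabla\varphi(x)^\top\xi$, which is minimized at $x$. This gives
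$$\|\nabla f(x)-\nabla f(x^\star)\|^2+\sum_j\mu_j\|\nabla g_j(x)-\nabla g_j(x^\star)\|^2\lesssim G.$$
For small $\rho$ we have $|v_j|\le\mu_j$ and $|v_j|\lesssim\rho$ for all $j$. Write $J_\star:=J(x^\star)$, so that $J_\star^\top v=\nabla_xL(x^\star,\mu)$. It follows that
$$\|(J(x)-J_\star)^\top v\|\lesssim\sqrt{\rho G},\qquad\|J_\star^\top v\|\lesssim\|\dot x\|+\sqrt G.\tag{B.8}$$

Let $S:=\{j:|y_j|<\nu_j\}$. Because $K_p\succ0$, (9) and (A.6) give
$$|\dot y_j|\lesssim\sqrt D\ \ (j\in S),\qquad\mu_j\lesssim|\psi_j|\lesssim\sqrt D\ \ (j\notin S).\tag{B.9}$$
Let $J_S$ collect the rows of $J_\star$ indexed by $S$, and put $b:=\nabla f(x^\star)+J_S^\top\mu_S$. By (B.9),
$$\|J_\star^\top v-b\|\lesssim\sqrt D,\qquad\|J_S\dot x\|\lesssim\sqrt D+\rho\|\dot x\|.$$
For small $\rho$, the set $S$ contains the support of $\mu^\star$, so $b\in\operatorname{range}J_S^\top$. There are finitely many index sets, so $|b^\top\dot x|\lesssim\|b\|\|J_S\dot x\|$. Combining these bounds yields
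$$|v^\top\dot y|\lesssim\big(\sqrt D+\sqrt\rho\,\|\dot x\|\big)\big(\|\dot x\|+\sqrt G+\sqrt D\big).\tag{B.10}$$
Young's inequality gives (B.5) once $\rho$ is small enough.

Since $U$ is continuous and $U(w^\star)=0$, (B.6) proves Lyapunov stability of the arbitrary KKT pair $w^\star$. A bounded trajectory has a cluster point in $\mathcal K$, and stability makes it the limit. Taking this limit as $w^\star$ in (B.6) gives $\int_0^\infty E\,\mathrm dt<\infty$. Monotonicity of $E$ then gives $E=o(1/t)$.

*Boundedness.* The case of bounded $\mathcal K$ follows from part 2).

Let $K_p\succ\frac12I$. Since $P_y(0,1)=1$, there is $\theta>0$ such that $y_j\psi_j\le(k_{p,j}+\frac12)\psi_j^2$ whenever $|y_j|\le\theta\nu_j$. In every other channel, (9) gives $y_j\psi_j\lesssim D$. By (10), $V+\beta E$ is nonincreasing for large $\beta$.

Finally, let $g$ be affine and $\nabla f$ globally Lipschitz. Then (B.8) holds at every state with $\rho$ replaced by zero. So does (B.10), at all times when $b\in\operatorname{range}J_S^\top$. At the remaining times,
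$$\|b\|\ge\operatorname{dist}\big(\nabla f(x^\star),\operatorname{range}J_S^\top\big)\gtrsim1,$$
because this distance is positive and takes finitely many values. Since $\|b\|\lesssim\|\dot x\|+\|\psi\|+\sqrt G$ and $E\to0$, we get $G\gtrsim1$ at those times once $t$ is large. There,
$$|v^\top\dot y|\lesssim\|\dot x\|\big(\|\dot x\|+\sqrt G\big)=o(G).$$
Thus (B.5) holds for almost all large $t$, and (B.6) bounds the trajectory. ∎

## Appendix C. Exponential Convergence

Throughout, $f$ is $\ell$-strongly convex, so $\mathcal K=\{x^\star\}\times\mathcal M$, where $\mathcal M$ is the multiplier set. For $\mu\ge0$, let $q(\mu):=\min_xL(x,\mu)\le f^\star$. Write $\delta_0:=\delta(w(0))$.

### C.1. A Modified Energy

Let $W:=2E/\ell+f^\star-\mathcal L$. By (9) and (11),
$$-\dot W\ge\|\dot x\|^2+c_1Q\gtrsim E.$$
Strong convexity gives $L(x,\mu)\le q(\mu)+E/\ell$. Together with (B.3), this gives the lower bound in
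$$E/\ell+f^\star-q(\mu)\le W\lesssim E+\operatorname{dist}(\mu,\mathcal M)\sqrt E.\tag{C.1}$$
The upper bound follows from (B.3) and (B.2), with $x'=x$ and $\mu'$ the nearest multiplier.

Since $\dot V\lesssim E$, the function $U_1:=V+\beta W\ge V$ is nonincreasing for large $\beta$. Trajectories starting in a bounded set therefore remain in a bounded set.

Suppose that a family of trajectories satisfies, with a common constant,
$$\operatorname{dist}(\mu,\mathcal M)^2\lesssim f^\star-q(\mu).\tag{C.2}$$
Then (C.1) gives $W\lesssim E+\sqrt{WE}$. Hence $W\asymp E$, and both decay exponentially. Integrating $\|\dot w\|\lesssim\sqrt E$ gives a limit $w_\infty\in\mathcal K$, with
$$\delta(w(t))\le\|w(t)-w_\infty\|\lesssim e^{-\gamma(t-t_0)}\sqrt{E(t_0)},\qquad t\ge t_0\ge0.\tag{C.3}$$

We now check (C.2) for bounded $\mu\ge0$. Put $a_1:=\|\nabla_xL(x^\star,\mu)\|$ and $a_2:=-\mu^\top y^\star\ge0$. Then $\mathcal M=\{\mu\ge0:a_1=a_2=0\}$ is a polyhedron. Hoffman's theorem [14] bounds the distance to a nonempty polyhedron by a constant times the violation of its defining linear system. This and (B.7), applied to $L(\cdot,\mu)$, give
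$$\operatorname{dist}(\mu,\mathcal M)\lesssim a_1+a_2,\qquad f^\star-q(\mu)\gtrsim a_1^2+a_2.\tag{C.4}$$
Since $a_2^2\lesssim a_2$ on bounded sets, (C.2) follows.

### C.2. Proof of Theorem 4, Part 1)

We need a standard perturbation estimate.

**Lemma 5.** *Suppose that the solutions of $\dot w=F(w)$ starting in a set $\Omega$ satisfy (12), and that $F$ is Lipschitz on a set containing these solutions. If $\tilde w(t)\in\Omega$ and $\|\dot{\tilde w}-F(\tilde w)\|\le\eta e^{-\lambda t}$ for all $t\ge0$, where $\lambda>0$, then*
$$\delta(\tilde w(t))\le A'e^{-\gamma't}\big(\delta(\tilde w(0))+\eta\big),$$
*with $A',\gamma'>0$ independent of $\tilde w$ and $\eta$.*

*Proof.* Choose $T$ with $Ae^{-\gamma T}\le1/2$. By Gronwall's inequality, $\tilde w$ differs on $[iT,(i+1)T]$ from the exact solution starting at $\tilde w(iT)$ by at most $K\eta e^{-\lambda iT}$. Thus
$$\delta(\tilde w((i+1)T))\le\tfrac12\delta(\tilde w(iT))+K\eta e^{-\lambda iT}.$$
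Iterate this inequality, and use the same comparison between the sampling times. ∎

On bounded sets, $\|\dot x\|+\|\psi\|+\|y-y^\star\|\lesssim\delta(w)$, so
$$E\lesssim\delta(w)^2+\|y^\star\|\,\delta(w).\tag{C.5}$$
Hence (C.3) proves the claim if $y^\star=0$. It also proves it for $\delta_0\ge\bar\delta$, where $\bar\delta>0$ is any fixed number.

Let $\delta_0<\bar\delta$, with $\bar\delta$ small. Then (C.3) gives $\delta(w(t))\lesssim\bar\delta^{1/2}$ for all $t$. Each inactive channel, meaning one with $y_j^\star<0$, therefore keeps $y_j\le-\nu_j$. By (A.6), there is $\lambda>0$ such that $0\le\mu_j\le\nu_j\le e^{-\lambda t}\delta_0$ in these channels.

Delete the inactive constraints. The KKT set of the reduced problem is $\mathcal K$ with the corresponding zero coordinates removed. This problem has $y^\star=0$, so the claim holds for it. The remaining coordinates of $w(t)$ solve the reduced dynamics up to an error $\lesssim\delta_0e^{-\lambda t}$. Lemma 5 now gives (12). Integrating $\|\dot w\|\lesssim\delta(w)$ gives the bound on $\|w(t)-w_\infty\|$. ∎

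### C.3. Proof of Theorem 4, Part 2)

*Short-time bounds.* Let $r:=1+\|w(0)\|$. For each fixed $T$, we show that, uniformly over $w(0)\in\mathcal X$,
$$\sup_{[0,T]}\|w\|\lesssim r,\qquad\int_0^Tf(x)\,\mathrm dt\lesssim r^2,\qquad E(1)\lesssim r^2.\tag{C.6}$$

For $V_0:=\frac12\|x-x^\star\|^2+\frac14\nu^\top K_i^{-1}\nu$, convexity gives
$$\dot V_0\le f^\star-f(x)+\sum_j\big(\tfrac12\nu_j\psi_j-\mu_jy_j\big).$$
If $y_j\ge0$, the summand is nonpositive, because $\psi_j\le2y_j$ and $\nu_j\le\mu_j$. If $y_j<0$, it is at most $\nu_j|y_j|$, and convexity of $g_j$ gives $|y_j|\lesssim1+\|x-x^\star\|$. Thus
$$\dot V_0+f(x)-\min_{\mathbb R^n}f\lesssim1+V_0.$$
Gronwall's inequality gives the first two bounds in (C.6).

On $[0,1]$, the negative parts of $y$ and $\psi$ are therefore $\lesssim r$. This gives $Q\lesssim\|\psi\|^2+r^2$. Since $\int_0^1\psi\,\mathrm dt=K_i^{-1}(\nu(1)-\nu(0))$, it also gives $\int_0^1\|\psi\|\,\mathrm dt\lesssim r$. For $0<t\le1$, monotonicity of $E$ yields
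$$\int_{t/2}^tQ\,\mathrm d\tau\lesssim r^2+r\sqrt{E(t/2)}.$$
By (B.2) and (B.3), $\mathcal L(t/2)-f^\star\lesssim r\sqrt{E(t/2)}$ and $-\mathcal L(t)\le-L(x,\nu)\lesssim r^2$. Hence (11) gives
$$tE(t)\le2\int_{t/2}^tE\,\mathrm d\tau\lesssim r^2+r\sqrt{E(t/2)}.$$
The finite number $N:=\sup_{0<t\le1}t^2E(t)$ thus satisfies $N\lesssim r^2+r\sqrt N$. So $N\lesssim r^2$, which completes (C.6).

*Sufficiency.* Since $p$ is nondecreasing, (13) gives $p(\sigma)\le K(1+\sigma^2)$ for all $\sigma\ge0$. Therefore
$$q(\mu)\le\inf_{\sigma\ge0}\big[p(\sigma)-\sigma\|\mu\|_1\big]\le K-\frac{\|\mu\|_1^2}{4K}.$$
This proves (C.2) for large $\mu$, and hence for all $\mu\ge0$. Now (C.3) with $t_0=1$ and (C.6) give $\delta(w(t))\lesssim re^{-\gamma t}$ for all $t\ge0$. As $\mathcal K$ is bounded, $r\lesssim\delta_0$ when $\delta_0\ge1$. Part 1) covers $\delta_0\le1$.

*Necessity.* Assume (12), and fix $T>0$ with $A\sqrt m\,e^{-\gamma T}\le1/4$. Start at $(x^\star,\theta\mathbf 1)$. Since $\mathcal K$ is bounded, $\|\nu(T)\|\le\theta/2$ for all large $\theta$. Let $\bar x:=T^{-1}\int_0^Tx\,\mathrm dt$. Jensen's inequality, $y\le\psi$, and (C.6) give
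$$g_j(\bar x)\le\frac{\nu_j(T)-\theta}{Tk_{i,j}}\le-\frac{\theta}{2T\|K_i\|},\qquad f(\bar x)\lesssim\theta^2.$$
This is (13).

*The directional form.* If $h$ exists and $\nabla f$ is globally Lipschitz, then $p(\sigma)\le f(x^\star+\sigma h)=O(\sigma^2)$.

Conversely, (13) and strong convexity give points $x_\sigma$ with $g(x_\sigma)\le-\sigma\mathbf 1$ and $\|x_\sigma\|=O(\sigma)$. Let $h$ be a cluster point of $h_\sigma:=(x_\sigma-x^\star)/\sigma$ as $\sigma\to\infty$. Convexity gives $g(x^\star+th_\sigma)\le-t\mathbf 1$ for $0\le t\le\sigma$. Passing to the limit gives the required inequality for $h$. ∎

### C.4. Proof of Theorem 4, Part 3)

Here the vector field $F$ of (5) is globally Lipschitz, and (C.4) and (C.5) hold globally. Also, $a^\top y^\star=-d^\top a$ for $a\in\ker C^\top$.

*Sufficiency on $\mathcal X$.* By Farkas' lemma, $Ch\le y^\star$ is solvable iff $a^\top y^\star\ge0$ for all $a\in\ker C^\top\cap\mathbb R^m_+$. Condition (14) thus provides such an $h$. For $\mu\ge0$,
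$$a_2\le-h^\top C^\top\mu\lesssim1+a_1.$$
Hence $a_2^2\lesssim a_2+a_1a_2$, and Young's inequality gives $a_2^2\lesssim a_2+a_1^2$. By (C.4), estimate (C.2) holds globally. It also holds globally for the reduced problem of Appendix C.2, where $a_2=0$. Every constant in that proof is now independent of the initial set, so $\mathcal K$ is GES on $\mathcal X$.

*Necessity.* If (14) fails, there is $a\ge0$ with $C^\top a=0$ and $a^\top y^\star<0$. Take the initial states $(x^\star,\mu^\star+\theta a)$ used in [3]. Since $\mathcal M$ is orthogonal to $y^\star$, we have $\delta_0\ge\theta|a^\top y^\star|/\|y^\star\|$.

Initially, $|\psi_j|\le|y_j^\star|$ and $\dot x=-C^\top K_p\psi$, so $E(0)$ is bounded independently of $\theta$. By (9), the speed stays below a constant $K$ independent of $\theta$. Thus $\delta(w(t))\ge\delta_0-Kt$, which contradicts (12) as $\theta\to\infty$.

*Negative integral states.* Let $w(0)\in\mathbb R^{n+m}$. By (A.4), $\dot\nu_j\ge-\lambda_j\nu_j$, where $\lambda_j:=k_{i,j}/(1+k_{p,j})$. Therefore
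$$\tilde\nu_j(t):=\nu_j(t)+e^{-\lambda_jt}\max\{-\nu_j(0),0\}\ge0.$$
The curve $\tilde w:=(x,\tilde\nu)$ lies in $\mathcal X$. With $\lambda:=\min_j\lambda_j$, it satisfies
$$\|\tilde w-w\|+\|\dot{\tilde w}-F(\tilde w)\|\lesssim\delta_0e^{-\lambda t}.\tag{C.7}$$
Under (14), Lemma 5 with $\Omega=\mathcal X$ now gives GES on $\mathbb R^{n+m}$.

To extend part 1) without (14), we must bound $\tilde w$. The scalar integrals in $E$ and $\mathcal L$ are $C^1$ and homogeneous of degree two, while $F$ and $\nabla f$ are globally Lipschitz. On $\mathcal X$ this gives
$$|U_1(w)-U_1(w')|\lesssim(1+\|w\|+\|w'\|)\,\|w-w'\|.$$
Since $U_1\ge V$, the function $\sqrt{1+U_1}$ is globally Lipschitz on $\mathcal X$. It is also nonincreasing along exact solutions.

Compare $\tilde w$ on $[i,i+1]$ with the exact solution starting at $\tilde w(i)$. By (C.7) and Gronwall's inequality, $\sqrt{1+U_1(\tilde w)}$ exceeds its value at time $i$ by at most $K\delta_0e^{-\lambda i}$. These increments are summable. For bounded sets of initial states, the curves $\tilde w$ thus remain in a bounded set $\Omega\subset\mathcal X$. Lemma 5, (C.7), and $\|\dot w\|\lesssim\delta(w)$ give part 1) on $\mathbb R^{n+m}$. ∎
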